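# A Short Proof of the Strength of the Schmidt–Zey–Margot Relaxation for Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steiner forest problem asks for a cheapest forest in which each of several terminal sets is connected. Schmidt, Zey and Margot gave a cut-based linear programming relaxation for it and proved that it is strictly stronger than both the directed cut relaxation and the flow relaxation of Magnanti and Raghavan. That is, its projection onto the edge variables is contained in theirs on every instance, and properly so on some instance. We give a short proof of both statements by arranging the three relaxations in a chain. The main step reverses one flow per terminal set inside a capacity vector and evaluates one cut. It shows that the Magnanti–Raghavan relaxation is itself at least as strong as the directed cut relaxation, a comparison that was left open in the original paper. A single instance with eight nodes then gives both strictness claims.

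**Keywords and phrases:** Steiner forest, linear programming relaxations, directed cuts

## 1 Introduction

In the Steiner forest problem we are given an undirected graph with non-negative edge costs and terminal sets $T^1,\dots,T^K$. The goal is a cheapest forest that joins any two nodes of the same set. Exact algorithms for the problem rely on lower bounds from linear programming (LP) relaxations, so it matters which relaxation is the tightest.

Three relaxations concern us here. The *directed cut relaxation* $\mathfrak L^{dc}$ [2, 4] chooses a root in every terminal set and orients the edges separately for each root. The relaxation $\mathfrak L^{mr}$ of Magnanti and Raghavan [8] uses one common orientation and lets a terminal receive flow from the roots of earlier sets. The relaxation $\mathfrak L^{sedc}$ of Schmidt, Zey and Margot [10] expresses this idea with cuts and can be solved in polynomial time. Their main theoretical result [10, Theorems 2 and 3] is that $\mathfrak L^{sedc}$ is strictly stronger than each of the other two.

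**Our contribution.** We prove this result by showing that

$$\operatorname{Proj}_x(\mathfrak L^{sedc})\subseteq \operatorname{Proj}_x(\mathfrak L^{mr})\subseteq \operatorname{Proj}_x(\mathfrak L^{dc})$$

on every instance, and that the first inclusion is proper on one explicit instance. The only outside result we use is the max-flow min-cut theorem.

The laborious part of the earlier proof is the comparison with $\mathfrak L^{dc}$, which is sketched in [10] and carried out for the corresponding flow models in [9, Lemma 3.10]. It replaces both relaxations by flow models and builds a new flow for each terminal and each earlier root, by reversing one flow and appending another. It must then remove cycles and make the orientations of all these flows agree.

We modify the *capacities* instead, once for each terminal set. The orientation is then consistent by construction, and the cut constraints follow from one displayed inequality. The argument needs so little that it applies to the weaker relaxation $\mathfrak L^{mr}$. This settles the relationship between $\mathfrak L^{mr}$ and $\mathfrak L^{dc}$, which is listed as open in [10, Section 3.1]. It also lets one separating instance replace the two used there.

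**Related work.** Moving a root by reversing a flow is a known idea. Goemans and Myung [5] showed that the directed cut relaxation for Steiner *tree* does not depend on its root, and reversing the capacities along a unit flow between the two roots is described explicitly in [6, Appendix D]. Our Lemma 1 is a version of that operation for several roots. Flows between roots are reversed in [9, 10] as well, and our Lemma 2 is essentially the argument of [10], stated without the intermediate flow model.

Byrka, Grandoni and Traub [3] study a related relaxation with fractional root assignments and prove that it has the same value as the tree relaxation on Steiner tree instances. Alimi, Byrka and Łukasiewicz [1] observe that a solution to $\mathfrak L^{sedc}$ gives a solution to that relaxation of no larger cost. A journal version of [10] appeared as [11]. We have not consulted its full text, and our comparisons with earlier proofs refer to [9, 10].

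**Notation.** Let $G=(V,E)$ be a simple graph, and let $A$ contain the arcs $(i,j)$ and $(j,i)$ for each $\{i,j\}\in E$. The arcs leaving and entering $S\subseteq V$ form the sets $\delta^+(S)$ and $\delta^-(S)$. We write $u(B)=\sum_{b\in B}u_b$ and $[K]=\{1,\dots,K\}$. The projection onto the edge variables $x$ is denoted by $\operatorname{Proj}_x$.

For $s\ne t$, an *$s$-$t$-flow* is a vector $f\in\mathbb R^A_{\ge0}$ that is conserved at all nodes other than $s,t$ and satisfies $f(\delta^+(t))=0$. Its value is $|f|:=f(\delta^-(t))$. Summing the node balances over $S$ gives

$$f(\delta^+(S))-f(\delta^-(S))=|f|\cdot(\mathbf 1_{s\in S}-\mathbf 1_{t\in S}).\tag{1}$$

We use the max-flow min-cut theorem [7] in the following form. If $u\in\mathbb R^A_{\ge0}$ and $u(\delta^+(S))\ge\lambda\ge0$ whenever $s\in S$ and $t\notin S$, then there is an $s$-$t$-flow $f\le u$ of value $\lambda$. The flow can be taken to be a combination of simple paths, so none of it leaves $t$.

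**The Steiner forest problem.** As in [10], the terminal sets are pairwise disjoint and each $T^k$ has a fixed root $r^k\in T^k$. All three relaxations use the same roots and the same numbering of the sets. The terminals that $r^k$ may serve form the set $D^k:=(T^k\cup\dots\cup T^K)\setminus\{r^k\}$.

## 2 Reversing the flow between the roots

The relaxation $\mathfrak L^{dc}$ consists of all $x\in[0,1]^E$ and $w^1,\dots,w^K\in[0,1]^A$ with

$$
\begin{aligned}
w^\ell(\delta^+(S))&\ge 1 &&\forall \ell\in[K],\ \forall S\subseteq V:\ r^\ell\in S,\ T^\ell\not\subseteq S, &&\text{(2a)}\\
w^\ell_{ij}+w^\ell_{ji}&\le x_{ij} &&\forall \ell\in[K],\ \forall\{i,j\}\in E. &&\text{(2b)}
\end{aligned}
$$

The relaxation $\mathfrak L^{mr}$ has a vector $x\in[0,1]^E$ and, for all $k\in[K]$ and $t\in D^k$, an $r^k$-$t$-flow $f^{kt}$ of value at most one. Its constraints are

$$
\begin{aligned}
\sum_{k\le\ell}|f^{kt}|&=1 &&\forall \ell\in[K],\ \forall t\in T^\ell\setminus\{r^\ell\}, &&\text{(3a)}\\
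|f^{kt}|&\le|f^{kr^\ell}| &&\forall k<\ell,\ \forall t\in T^\ell\setminus\{r^\ell\}, &&\text{(3b)}\\
\sum_{k}\Big(\max_{t}f^{kt}_{ij}+\max_{t}f^{kt}_{ji}\Big)&\le x_{ij} &&\forall\{i,j\}\in E, &&\text{(3c)}\\
\sum_{k}\max_{t}f^{kt}(\delta^-(v))&\le1 &&\forall v\in V, &&\text{(3d)}\\
f^{kt}(\delta^-(v))&=0 &&\forall k\in[K],\ \forall t\in D^k,\ \forall v\in T^1\cup\dots\cup T^{k-1}. &&\text{(3e)}
\end{aligned}
$$

Each maximum ranges over $t\in D^k$, and an empty maximum is zero. Expanding the maxima gives the exponentially many linear inequalities of [8, Formulation (14)]. We follow the restatement in [9, Section 2.4], together with the two conditions used in [10] that force flow to be zero: (3e), and the rule that no flow leaves its destination.

**Lemma 1.** *On every instance, $\operatorname{Proj}_x(\mathfrak L^{mr})\subseteq\operatorname{Proj}_x(\mathfrak L^{dc})$.*

**Proof.** Let $(x,f)\in\mathfrak L^{mr}$ and put $u_{ij}:=\sum_k\max_t f^{kt}_{ij}$. Any sum of flows $f^{kt}$ with distinct indices $k$ is at most $u$. Fix $\ell\in[K]$, and reverse within $u$ all the flow that is sent to $r^\ell$:

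$$g:=\sum_{k<\ell}f^{kr^\ell},\qquad w^\ell_{ij}:=u_{ij}-g_{ij}+g_{ji}.$$

Since $0\le g\le u$, we have $w^\ell\ge0$. By (3c), $w^\ell_{ij}+w^\ell_{ji}=u_{ij}+u_{ji}\le x_{ij}\le1$. This gives (2b) and $w^\ell\in[0,1]^A$.

Now let $r^\ell\in S$ and $t\in T^\ell\setminus S$. We use $u\ge\sum_{k\le\ell}f^{kt}$ and apply (1), first to the flows to $t$ and then to the flows to $r^\ell$:

$$
\begin{aligned}
w^\ell(\delta^+(S))&=u(\delta^+(S))+\big(g(\delta^-(S))-g(\delta^+(S))\big)\\
&\ge\sum_{k\le\ell:\ r^k\in S}|f^{kt}|\;+\sum_{k<\ell:\ r^k\notin S}|f^{kr^\ell}|
\;\overset{\text{(3b)}}{\ge}\;\sum_{k\le\ell}|f^{kt}|\;\overset{\text{(3a)}}{=}\;1 .
\end{aligned}
$$

This is (2a). ∎

In words, a root inside $S$ contributes its share by its flow to $t$, and a root outside $S$ contributes its share by its reversed flow to $r^\ell$.

## 3 The cut-based formulation of Schmidt, Zey and Margot

The relaxation $\mathfrak L^{sedc}$ has edge variables $x$, arc variables $y,y^1,\dots,y^K$, and a variable $z_{k\ell}$ for all $k\le\ell$, which is the share of $T^\ell$ served by $r^k$. All variables lie in $[0,1]$, and

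$$
\begin{aligned}
y^k(\delta^+(S))&\ge z_{k\ell} &&\forall k\le\ell,\ \forall S\subseteq V:\ r^k\in S,\ T^\ell\not\subseteq S, &&\text{(4a)}\\
\sum_{k\le\ell}z_{k\ell}&=1 &&\forall\ell\in[K], &&\text{(4b)}\\
\sum_k y^k_{ij}\le y_{ij},\quad y_{ij}+y_{ji}&\le x_{ij} &&\forall(i,j)\in A, &&\text{(4c)}\\
y(\delta^-(v))&\le1 &&\forall v\in V, &&\text{(4d)}\\
y^k(\delta^-(v))&=0 &&\forall k\in[K],\ \forall v\in T^1\cup\dots\cup T^{k-1}, &&\text{(4e)}\\
z_{kk}&\ge z_{k\ell} &&\forall\, 1<k<\ell. &&\text{(4f)}
\end{aligned}
$$

**Strength of the formulation.** As in [10], a relaxation is *strictly stronger* than another if its projection is contained in that of the other on every instance, and properly contained on some instance. We prove the inclusion first.

**Lemma 2.** *On every instance, $\operatorname{Proj}_x(\mathfrak L^{sedc})\subseteq\operatorname{Proj}_x(\mathfrak L^{mr})$.*

**Proof.** Let $(x,y,z)\in\mathfrak L^{sedc}$. For $k\le\ell$ and $t\in T^\ell\setminus\{r^k\}$, constraint (4a) and the max-flow min-cut theorem give an $r^k$-$t$-flow $f^{kt}\le y^k$ of value $z_{k\ell}$. Then (3a) is (4b), and (3b) holds with equality. Because $f^{kt}\le y^k$ for every $t$, constraints (3c)–(3e) follow from (4c)–(4e). ∎

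For strictness, take the terminal sets $T^1=\{r^1,s\}$ and $T^2=\{r^2,a,b,c\}$ and two further nodes $p,q$. The ten edges of the graph join

$$r^1\text{ to } s,\,r^2,\,a,\,b;\qquad p\text{ to } r^2,\,a,\,c;\qquad q\text{ to } r^2,\,b,\,c.$$

**Lemma 3.** *On this instance, $\mathfrak L^{mr}$ has a solution with $x(E)=11/2$, while every solution to $\mathfrak L^{sedc}$ has $x(E)\ge6$.*

**Proof.** Set $x=1$ on $\{r^1,s\}$ and $x=1/2$ on the other nine edges. Send one unit along $(r^1,s)$, and half a unit along each of the paths

$$(r^1,r^2),\ (r^1,a),\ (r^1,b),\qquad (r^2,p,a),\ (r^2,p,c),\ (r^2,q,b),\ (r^2,q,c).$$

Each path belongs to the flow from its first node to its last, and $f^{1c}=0$.

Each of $s,a,b,c$ receives one unit, and no node of $T^2$ receives more from $r^1$ than $r^2$ does. This gives (3a) and (3b). Every edge $e$ is used by one root and in one direction, and each flow puts at most $x_e$ on it. This gives (3c). The edges directed into any one node have total $x$-value at most one, which gives (3d). Finally, the paths from $r^2$ avoid $T^1$, which gives (3e).

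Now let $(x,y,z)\in\mathfrak L^{sedc}$ and write $d^k(v):=y^k(\delta^-(v))$. Applying (4a) to $S=V\setminus U$ gives the following bounds.

| $k$ | $U$ | bound |
|---|---|---|
| 1 | $\{s\}$ | $d^1(s)\ge z_{11}=1$ |
| 1 | $\{v\}$ for $v=r^2,a,b,c$ | $d^1(v)\ge z_{12}$ |
| 1 | $\{c,p,q\}$ | $d^1(p)+d^1(q)\ge z_{12}$ |
| 2 | $\{v\}$ for $v=a,b,c$ | $d^2(v)\ge z_{22}$ |
| 2 | $\{a,p,r^1\}$ | $d^2(p)\ge z_{22}$ |
| 2 | $\{b,q,r^1\}$ | $d^2(q)\ge z_{22}$ |

In the rows with $|U|=3$, both neighbours of $c$, $a$ or $b$, respectively, lie in $U$, so no arc entering $U$ ends at that node. The last two rows also use $d^2(r^1)=0$, which is (4e). No term $d^k(v)$ occurs twice, so (4c) and (4b) yield

$$x(E)\ge\sum_{v\in V}\big(d^1(v)+d^2(v)\big)\ge1+5z_{12}+5z_{22}=6.\qquad∎$$

**Theorem 4** (Schmidt, Zey and Margot [10, Theorems 2 and 3]). *The relaxation $\mathfrak L^{sedc}$ is strictly stronger than $\mathfrak L^{dc}$ and strictly stronger than $\mathfrak L^{mr}$.*

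**Proof.** Lemmas 1 and 2 give both inclusions on every instance. The vector $x$ of Lemma 3 lies outside $\operatorname{Proj}_x(\mathfrak L^{sedc})$. It lies in $\operatorname{Proj}_x(\mathfrak L^{mr})$, and hence in $\operatorname{Proj}_x(\mathfrak L^{dc})$ by Lemma 1. ∎

**Remark.** The inclusion in Lemma 1 can be proper as well (compare instance B in [10]). Take the cycle on $r^1,r^2,s,t$ in this order, with $T^1=\{r^1,s\}$, $T^2=\{r^2,t\}$ and $x\equiv1/2$. Orienting both halves of the cycle away from $r^\ell$ gives a vector $w^\ell$ that satisfies (2a) and (2b). In $\mathfrak L^{mr}$, constraints (3a) and (3c) require a total $x$-value of at least $2$ on the three edges that meet $\{s,t\}$, but they have only $3/2$.

## 4 Conclusion

The three relaxations form a chain. The max-flow min-cut theorem leads from $\mathfrak L^{sedc}$ to $\mathfrak L^{mr}$, and one reversal per terminal set leads from $\mathfrak L^{mr}$ to $\mathfrak L^{dc}$. With unit costs, the instance of Lemma 3 also separates the LP bound of $\mathfrak L^{sedc}$ from the other two. The conjecture in [10] further places a smaller cut relaxation, $\mathfrak L^{edc}$, between $\mathfrak L^{mr}$ and $\mathfrak L^{dc}$. We make no claim about that relaxation.
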